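# A Sharp Convexity Threshold for Cold-Start Gibbs Sampling in Sparsity-Promoting Bayesian Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally Gaussian priors with generalized gamma hyper-priors are a standard tool for recovering sparse signals and sharp edges. The iterative alternating sequential (IAS) algorithm computes their MAP estimates, and replacing its two minimizations by random draws gives a Gibbs sampler. We determine the hyper-prior parameters $(r,\beta)$ for which this sampler mixes from a cold start in a number of sweeps polylogarithmic in the number $K$ of transform coefficients, uniformly over linear problems with known Gaussian noise and bounded posterior scale. This happens if and only if $r\ge1$ and $r\beta\ge3/2$, which is exactly when the IAS objective is convex.

In that range, $O(L^{2/(r+1)}\log^3(KL/\varepsilon))$ sweeps from zero give total variation error $\varepsilon$. This holds for every data vector and every forward operator and sparsifying transform without a common null vector. Here $L\ge1$ bounds the posterior root mean square of each coefficient, in units of the prior scale. For data drawn from the model, one can take $L=O(\log K)$ with high probability. Outside the convex range, we construct problems with bounded $L$ that need polynomially or exponentially many sweeps. Some of them have a log-concave posterior.

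**Keywords.** generalized sparse Bayesian learning, Gibbs sampling, mixing time, majorization minimization, priorconditioning, linear inverse problems

## 1. Introduction

Many reconstruction tasks in imaging lead to the linear inverse problem

$$b=Ax+e,\qquad e\sim\mathcal N(0,I_M),$$

with a known operator $A\in\mathbb R^{M\times N}$. One often expects $\Psi x$ to be nearly sparse for some $\Psi\in\mathbb R^{K\times N}$, such as a discrete gradient. Generalized sparse Bayesian learning (GSBL) expresses this belief by giving each entry of $\Psi x$ its own variance, with a generalized gamma hyper-prior.

Lindbloom, Pasha, Glaubitz, and Marzouk [1] treat the IAS algorithm for this model and majorization minimization (MM) as two instances of iteratively reweighted least squares. They accelerate both by priorconditioning, allow $\Psi$ to be redundant and rank-deficient, and name posterior characterization as a further goal. The natural sampler is a randomized IAS iteration, and each of its sweeps costs one of their least squares problems. The main unknown is therefore the number of sweeps.

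Samplers of this type include that of the Bayesian lasso [4] and have been combined with priorconditioning in [5]. A different sampler for generalized gamma models is developed in [3]. Geometric ergodicity is known for related models [6, 7]. Mixing bounds polynomial in the dimension are known for Bayesian lasso models, with unknown noise variance [8] or log-concave likelihoods [9]. With a single variance shared by all coefficients, the centered Gibbs sampler slows down under mesh refinement [12].

The work closest to ours in method is that of Ascolani, Lavenant, and Zanella [10] and Ascolani and Zanella [11]. They prove entropy contraction for Gibbs samplers under strong log-concavity and a smoothness condition on the interaction between blocks. The GSBL posterior need not be strongly log-concave, and its interaction term has unbounded curvature.

### Our contribution

1. **Fast mixing throughout the convex range.** For $r\ge1$ and $r\beta\ge3/2$, we bound the mixing time from any deterministic start (Theorem 4.1). The bound is polylogarithmic in $K$ and in the size of the start. Apart from $K$, the problem enters only through the posterior scale $L$. For data drawn from the model, $O(\log^4K)$ sweeps suffice with high probability (Corollary 4.4). For $r=1$, the linear dependence on $L$ is optimal up to logarithms (Proposition 3.1).

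2. **Sharpness of the range.** For every other $(r,\beta)$, the worst-case mixing time at bounded $L$ grows at least polynomially in $K$, even with $\Psi=I$ (Theorem 5.1). This includes $r=1$ and $1\le\beta<3/2$, where the posterior of $x$ is log-concave. The threshold is thus set by joint convexity in the signal and the variances.

3. **Inexact sweeps.** The Gaussian draws can be computed by priorconditioned conjugate gradients (CG), with a controlled total variation error and an iteration bound independent of the smallest variance (Proposition 4.5).

The noise level and the hyper-prior parameters are fixed throughout.

### Outline

Section 2 describes the model and the sampler. Section 3 collects the cited tools and gives an example explaining the role of $L$. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 concludes, and two proofs are deferred to the appendices.

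## 2. Application to Bayesian inverse problems

### 2.1. The GSBL posterior and the IAS objective

Assume $\ker A\cap\ker\Psi=\{0\}$, and fix $r\ne0$, $\beta>0$, and $\vartheta>0$. Denote the variances by $\theta\in(0,\infty)^K$ and put

$$z=\vartheta^{-1/2}\Psi x,\qquad \xi=\theta/\vartheta,\qquad \eta=r\beta-\tfrac32 .$$

The joint posterior in [1, Section 2.2] is proportional to $e^{-\mathcal J}$, where

$$\mathcal J(x,\xi)=\tfrac12\|Ax-b\|^2+\sum_{k=1}^K\Big(\frac{z_k^2}{2\xi_k}+\xi_k^r-\eta\log\xi_k\Big).$$

By rescaling $\Psi$, we take $\vartheta=1$ in all proofs.

IAS minimizes $\mathcal J$ alternately in $\xi$ and $x$. The function $z^2/\xi$ is jointly convex and vanishes at $z=0$. Hence $\mathcal J$ is convex exactly when $r(r-1)\xi^r+\eta\ge0$ for all $\xi>0$, that is, when

$$r\ge1\quad\text{and}\quad\eta\ge0. \tag{2.1}$$

We call (2.1) the *convex range*; compare [2].

### 2.2. The Gibbs sampler

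For scalar arguments, define

$$g(\xi)=\xi^\eta e^{-\xi^r},\qquad p(z)=\int_0^\infty g(\xi)e^{-z^2/(2\xi)}\,d\xi,\qquad q_z(\xi)=\frac{g(\xi)e^{-z^2/(2\xi)}}{p(z)} .$$

We write $\mathbb E_z$ and $\mathbb P_z$ for expectation and probability under $q_z$. The posterior of $x$ is

$$\pi(x)\propto e^{-\|Ax-b\|^2/2}\prod_kp(z_k).$$

> **Algorithm 1 (one Gibbs sweep).** Given $x$:
> 1. Draw $\xi_k\sim q_{z_k}$ independently for $k=1,\dots,K$.
> 2. Draw the new state from the Gaussian distribution $\pi(x\mid\xi)\propto e^{-\mathcal J(x,\xi)}$.

Let $P$ be the transition kernel and $x^{(n)}$ the state after $n$ sweeps. The distance $\|P^n(x^{(0)},\cdot)-\pi\|_{\rm TV}$ is nonincreasing in $n$.

We say that a problem has *scale at most $L$*, where $L\ge1$, if its posterior is proper and

$$\mathbb E_\pi z_k^2\le L^2\qquad\text{for all }k.$$

Let $T(K,L)$ be the supremum of the number of sweeps needed to reach total variation distance at most $1/4$. The supremum is over all problems of scale at most $L$ in which $\Psi$ has at most $K$ rows, and over all starts with $\|z^{(0)}\|_\infty\le L$ from which the chain is defined.

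The number $p(0)$ is finite unless $r>0$ and $\eta\le-1$. When it is finite, define the marginal penalty and its weight by

$$V(z)=\log\frac{p(0)}{p(z)},\qquad w(z)=\mathbb E_z[\xi^{-1}].$$

The function $V$ is continuous, nonnegative, even, and strictly increasing in $|z|$. For $z\neq0$,

$$V'(z)=zw(z),\qquad V''(z)=w(z)-z^2\operatorname{Var}_z(\xi^{-1}). \tag{2.2}$$

The family $q_z$ has monotone likelihood ratios in $|z|$ and in $\eta$, so it increases stochastically in both.

## 3. Background

### 3.1. Entropy and log-concavity

We use data processing, the chain rule, convexity, and Pinsker's inequality for the Kullback–Leibler divergence. We also use three classical results.

**(F1)** *Displacement convexity* [13]. Let $\nu$ and $\pi$ have densities and finite second moments, and let $(x,x')$ be their optimal coupling for the quadratic cost. Then the law $\nu_t$ of $(1-t)x+tx'$ has a density, and $t\mapsto\int\nu_t\log\nu_t$ is convex on $[0,1]$.

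**(F2)** *The Brascamp–Lieb inequality* [14]. For a probability density $e^{-\phi}$ on an interval with $\phi''>0$, every smooth square-integrable $f$ satisfies $\operatorname{Var}f\le\mathbb E[(f')^2/\phi'']$.

**(F3)** *Log-concave marginals and tails* [14], [15, Lemma 5.7]. Marginals of log-concave functions are log-concave. A log-concave real random variable $Y$ with $\mathbb EY^2\le L^2$ satisfies $\mathbb P(|Y|>sL)\le e^{1-s}$ for all $s\geq 0$.

### 3.2. An illustrative example

Suppose that only the sum of two coefficients is observed, and that this sum is large. For $r=1$, the posterior spreads along a segment of length of order $L$. One sweep moves only a distance of order $\sqrt L$ along it, so some dependence on $L$ is unavoidable.

**Proposition 3.1.** *Let $r=1$ and $\eta\ge0$. There is $c=c(\eta)>0$ such that $T(2,L)\ge cL$ for all sufficiently large $L$.*

*Proof.* See Appendix B. ∎

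## 4. Analysis in the convex range

In this section, $r\ge1$ and $0\le\eta\le\bar\eta$. We set

$$\alpha=\frac2{r+1}\le 1,\qquad\langle z\rangle=1+|z|.$$

The positive constants $c,C,\rho_0$ depend only on $r$ and $\bar\eta$.

**Theorem 4.1.** *Let $r\ge1$ and $0\le\eta\le\bar\eta$. Consider any problem with $\ker A\cap\ker\Psi=\{0\}$ and scale at most $L$. For every start $x^{(0)}$ and every $\varepsilon\in(0,1/2)$, we have $\|P^n(x^{(0)},\cdot)-\pi\|_{\rm TV}\le\varepsilon$ whenever*

$$n\ \ge\ C\,L^{\alpha}\log^{2+\alpha}\!\Big(\frac{K(L+\|z^{(0)}\|_\infty)}{\varepsilon}\Big).$$

No singular value of $A$ or $\Psi$ appears in this bound, and it covers the two-dimensional gradient used in [1]. The constant stays bounded as $\eta\downarrow0$, which is the limit used in IAS to strengthen sparsity.

### 4.1. Weights and curvature

At $\eta=0$, the weight $w$ is unbounded near zero. We handle this with a truncation that is used only in the analysis. Let $q_z^\rho$ be $q_z$ conditioned on $\xi\ge\rho$, and let $w_\rho(z)$ be the mean of $\xi^{-1}$ under $q_z^\rho$. Let $P_\rho$ be the sweep that uses $q_z^\rho$ in place of $q_z$.

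**Lemma 4.2.** *The function $V$ is continuously differentiable. For all real $y,z$ and all $0<\rho\le\rho_0$:*

(a) $\mathbb E_z\xi\le C\langle z\rangle^\alpha$ *and* $\mathbb P_z(\xi<\rho)\le C\rho\le\frac12$;

(b) $w_\rho(z)\le C\log(1/\rho)\langle z\rangle^{-\alpha}$ *and* $|zw_\rho(z)-V'(z)|\le C\sqrt\rho$;

(c) $(V'(y)-V'(z))(y-z)\ge c\,\langle y\rangle^{-\alpha}\langle z\rangle^{-\alpha}(y-z)^2$.

*Proof.* See Appendix A. ∎

By (c), $V$ is convex and $V(z)\ge c|z|-C$. Thus $\pi$ is proper and log-concave, and every problem has a finite scale.

The same factor $\langle z\rangle^{-\alpha}$ appears in (b) and (c). Below, $z$ comes from the current state and $y$ from the posterior. The factor cancels, so the contraction rate does not depend on how far the chain is from equilibrium.

### 4.2. One sweep as a majorization minimization step

Write $H(\nu)=\mathrm{KL}(\nu\,\|\,\pi)$. A direct calculation gives

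$$\mathrm{KL}(q_z^\rho\,\|\,q_y)=V(z)+\tfrac12w_\rho(z)(y^2-z^2)-V(y)-\log\mathbb P_z(\xi\ge\rho). \tag{4.1}$$

Without truncation, the right-hand side is the gap at $y$ between $V$ and its quadratic tangent majorant at $z$. This identity lets us carry the MM descent argument over to probability measures.

The idea of comparing a Gibbs update with a partial transport comes from [10]. Inequality (4.5) below is a transport–entropy inequality of the type in [16].

**Lemma 4.3.** *Let $\nu$ have a bounded density with respect to $\pi$, and let $(x,x')$ be the optimal coupling of $\nu$ and $\pi$. Put $z=\Psi x$, $z'=\Psi x'$, and $\Delta=z'-z$. For $t\in(0,1]$ and $0<\rho\le\rho_0$,*

$$\begin{aligned}H(\nu P_\rho)\le{}&\Big(1-\frac t2\Big)H(\nu)-\frac t2\sum_k\mathbb E\Big[(V'(z_k')-V'(z_k))\Delta_k-t\,w_\rho(z_k)\Delta_k^2\Big]\\&+C\sqrt\rho\sum_k(1+\mathbb E|\Delta_k|).\end{aligned} \tag{4.2}$$

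*Proof.* Both laws have bounded densities and moments of all orders, and $V$ grows at most quadratically. All terms below are therefore finite.

Put $x^t=(1-t)x+tx'$ and $z^t=\Psi x^t$, and let $\nu_t$ be the law of $x^t$. Draw $\xi$ from $\bigotimes_kq^\rho_{z_k}$.

Step 2 of Algorithm 1 maps the law of $\xi$ to $\nu P_\rho$. It maps the $\xi$-marginal of the joint posterior to $\pi$. By data processing, $H(\nu P_\rho)$ is at most the divergence between these two laws of $\xi$. That divergence is in turn at most the divergence of the law of $(x^t,\xi)$ from the joint posterior. The chain rule and convexity now give

$$H(\nu P_\rho)\le H(\nu_t)+\sum_k\mathbb E\,\mathrm{KL}(q^\rho_{z_k}\,\|\,q_{z_k^t}). \tag{4.3}$$

By (F1), convexity of the data misfit, and $H(\pi)=0$,

$$H(\nu_t)\le(1-t)H(\nu)-\sum_k\mathbb E\big[(1-t)V(z_k)+tV(z_k')-V(z_k^t)\big]. \tag{4.4}$$

Let $D(y,z)=V(y)-V(z)-V'(z)(y-z)\ge0$. In (4.4), use $H(\nu_t)\ge0$, divide by $1-t$, and let $t\uparrow1$. The brackets are nonnegative, so Fatou's lemma yields

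$$H(\nu)\ge\sum_k\mathbb ED(z_k,z_k'). \tag{4.5}$$

Now insert (4.1) and (4.4) into (4.3). The terms $V(z_k^t)$ cancel. Since $(z_k^t)^2-z_k^2=2tz_k\Delta_k+t^2\Delta_k^2$, Lemma 4.2(a) and (b) give

$$H(\nu P_\rho)\le(1-t)H(\nu)+\sum_k\mathbb E\Big[-tD(z_k',z_k)+\frac{t^2}2w_\rho(z_k)\Delta_k^2+C\sqrt\rho\,(1+|\Delta_k|)\Big].$$

Write $1-t=(1-t/2)-t/2$ and apply (4.5) to the second part. Also replace $-tD(z_k',z_k)$ by the larger quantity $-\frac t2D(z_k',z_k)$. The identity $D(y,z)+D(z,y)=(V'(y)-V'(z))(y-z)$ then gives (4.2). ∎

### 4.3. Proof of Theorem 4.1

*Step 1: a start with bounded density.* Suppose $\nu\le e^h\pi$ with $h\ge1$. Set

$$R=\frac{KLh}{\varepsilon}\ge2,\qquad\rho=R^{-m},\qquad\ell=\log\frac1\rho,\qquad t=\frac{c_*}{L^\alpha\ell^{1+\alpha}},\qquad n=\Big\lceil\frac{2\ell}t\Big\rceil .$$

Here $m$ is a large constant, chosen so that in particular $\rho\le\rho_0$ and $\ell\ge1$. The constants in the displayed estimates below do not depend on $m$.

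By Lemma 4.2(b) and (c), we can fix $c_*\in(0,1]$ such that $tw_\rho\le1$ and

$$t\,w_\rho(z)(y-z)^2\le(V'(y)-V'(z))(y-z)\qquad\text{for all }z\in\mathbb R,\ |y|\le L\ell . \tag{4.6}$$

Let $\nu_j=\nu P_\rho^j$. Lemma 4.2(a) gives $P_\rho\le(1-C\rho)^{-K}P$. It also shows that the two kernels differ by at most $CK\rho$ in total variation. Moreover $Kn\rho\le CR\ell^3\rho\le CR^{1-m/2}$. For large $m$, it follows that

$$\nu_j\le2e^h\pi\quad(j\le n),\qquad\|\nu P^n-\nu_n\|_{\rm TV}\le CR^{1-m/2}. \tag{4.7}$$

By (F3) and (4.7), $\nu_j(|z_k|>sL)\le2e^{h+1-s}$. Hence the coupling of $\nu_j$ and $\pi$ satisfies $\mathbb E\Delta_k^4\le C(Lh)^4$.

By (4.6), the bracket in (4.2) is nonnegative when $|z_k'|\le L\ell$. It is always at least $-\Delta_k^2$. By (F3), the event $|z_k'|>L\ell$ has probability at most $e\rho$. The Cauchy–Schwarz inequality therefore gives

$$H(\nu_{j+1})\le(1-t/2)H(\nu_j)+CK(Lh)^2\sqrt\rho\qquad(j<n).$$

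Since $H(\nu)\le h$ and $(1-t/2)^n\le\rho$,

$$H(\nu_n)\le h\rho+CK(Lh)^2\sqrt\rho/t\le CR^3\ell^2\sqrt\rho\le CR^{3-m/3}.$$

Pinsker's inequality and (4.7) now yield

$$\|\nu P^n-\pi\|_{\rm TV}\le CR^{1-m/2}+CR^{3/2-m/6}.$$

As $R\ge2$, we can fix $m=m(r,\bar\eta)$ so that the right-hand side is at most $1/(2R)\le\varepsilon/2$. With this choice, $n=O(L^\alpha\log^{2+\alpha}R)$.

*Step 2: a deterministic start.* Let $s=\varepsilon/(C_1K)$ and $S=C_1K(1+\|z^{(0)}\|_\infty)/\varepsilon$. If $C_1$ is large enough, Lemma 4.2(a) and Markov's inequality show that the first draw of $\xi$ lies in $[s,S]^K$ with probability at least $1-\varepsilon/2$. For such a $\xi$,

$$\frac{\pi(x\mid\xi)}{\pi(x)}=\frac{e^{\phi(x)}}{\mathbb E_\pi e^\phi},\qquad\phi(x)=\sum_k\Big(V(z_k)-\frac{z_k^2}{2\xi_k}\Big).$$

Restricting the integral for $p$ to $[S,S+1]$ gives $p(z)\ge e^{-(S+1)^r-z^2/(2S)}$. Thus $\phi\le CKS^r$. Jensen's inequality and $V\ge0$ give $\log\mathbb E_\pi e^\phi\ge-KL^2/(2s)$.

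Step 1 therefore applies to $\nu=\pi(\cdot\mid\xi)$ with $h=CK(S^r+L^2/s)$. For this $h$,

$$\log R\le C\log\big(K(L+\|z^{(0)}\|_\infty)/\varepsilon\big).$$

Averaging over the first draw of $\xi$ completes the proof. ∎

### 4.4. Data drawn from the model

Let the columns of $Z$ form a basis of $\ker\Psi$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(AZ)^\perp$. Since $\Pi A$ vanishes on $\ker\Psi$, we have $\Pi A=B\Psi$ with $B=\Pi A\Psi^\dagger$.

**Corollary 4.4.** *Let $r\ge1$, $0\le\eta\le\bar\eta$, and $\ker A\cap\ker\Psi=\{0\}$. Suppose $b=Ax^*+e$, where $z^*=\vartheta^{-1/2}\Psi x^*$ is independent of $e$ and has the prior density proportional to $\prod_kp(z_k)$ on $\operatorname{range}\Psi$. Let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$ over the data, the sampler started at zero is within total variation distance $\varepsilon$ of $\pi$ after $C\log^4(K/(\varepsilon\delta))$ sweeps.*

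*Proof.* Write $x=\Psi^\dagger z+Za$ and integrate out $a$. Under $\pi$, the vector $z$ then has density proportional to $e^{-\|Bz-\Pi b\|^2/2}\prod_kp(z_k)$ on $\operatorname{range}\Psi$. This is the conditional law of $z^*$ given $\Pi b$. Its average over the data is therefore the prior.

If row $k$ of $\Psi$ is nonzero, (F3) shows that the density of $z_k^*$ is $p$ times an even log-concave function. That function is nonincreasing in $|z|$. For a small enough $c$, it follows that

$$\mathbb Ee^{c|z_k^*|}\le\frac{\int e^{c|z|}p(z)\,dz}{\int p(z)\,dz}\le C.$$

By Markov's inequality, $\sum_k\mathbb E_\pi e^{c|z_k|}\le CK/\delta$ with probability at least $1-\delta$. On this event the scale is at most $C\log(K/\delta)$. Apply Theorem 4.1. ∎

### 4.5. Priorconditioned sweeps

Let $W=\operatorname{diag}(\theta)^{-1/2}$. As in [1, Section 4.1], define

$$(W\Psi)_A^\dagger=(I-Z(AZ)^\dagger A)(W\Psi)^\dagger,\qquad\bar A=A(W\Psi)_A^\dagger,\qquad Q=I+\bar A^T\bar A .$$

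Put $\tau=\sum_k\theta_k\|B_k\|^2$, where $B_k$ is column $k$ of $B$.

**Proposition 4.5.** *Given $\theta$ and $\delta\in(0,1/2)$, one can draw from a law within total variation distance $\delta$ of $\pi(\cdot\mid\xi)$ using*

$$O\Big((1+\tau)^{1/3}\log\frac{K+\tau+\|b\|}\delta\Big)$$

*iterations of CG on $Q$, in exact arithmetic.*

*Proof.* We use the usual randomized right-hand side; see [5]. Let $e_1,\dots,e_4$ be independent standard Gaussian vectors, and set

$$u=Q^{-1}\big(\bar A^T(b+e_1)+e_2\big),\qquad x=(W\Psi)_A^\dagger u+Z(AZ)^\dagger(b+e_3).$$

Then $u\sim\mathcal N(Q^{-1}\bar A^Tb,Q^{-1})$.

To check that $x\sim\pi(\cdot\mid\xi)$, write a general point uniquely as $(W\Psi)_A^\dagger v+Za$ with $v\in\operatorname{range}(W\Psi)$. In these coordinates,

$$\|Ax-b\|^2+\|W\Psi x\|^2=\|\bar Av-\Pi b\|^2+\|v\|^2+\|AZa-(I-\Pi)b\|^2 .$$

So $v$ and $a$ are independent, and $a$ has the law of $(AZ)^\dagger(b+e_3)$. Both $\bar A$ and $(W\Psi)_A^\dagger$ vanish on $\operatorname{range}(W\Psi)^\perp$. Hence $v$ has the law of the projection of $u$ onto $\operatorname{range}(W\Psi)$, and the formula for $x$ is exact.

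Next, $\bar A=BW^{-1}(W\Psi)(W\Psi)^\dagger$ gives $\|\bar A\|_F^2\le\tau$. Thus at most $j$ eigenvalues of $Q$ exceed $1+\tau/j$. Following [17, 18], take the polynomial that has these eigenvalues as roots and equals one at zero. Multiply it by the normalized Chebyshev polynomial for $[1,1+\tau/j]$. With $j=\lceil(1+\tau)^{1/3}\rceil$, this shows that CG started at zero returns $\tilde u$ with $\|\tilde u-u\|\le\delta'\|u\|_Q$ in $O((1+\tau)^{1/3}\log(2/\delta'))$ iterations. Also, $\mathbb E\|u\|_Q^2\le K+\|b\|^2$.

We use $\tilde u+\sigma e_4$ in place of $u$. Its law is within $\mathbb E\|\tilde u-u\|/\sigma$ of the law of $u+\sigma e_4$. The divergence of the latter from the law of $u$ is at most $\sigma^4\|Q\|_F^2/4$. By Pinsker's inequality, the total error is at most

$$\delta'(K+\|b\|^2)^{1/2}/\sigma+\sigma^2(K+\tau).$$

Choose $\sigma$ and then $\delta'$ so that each term equals $\delta/2$. ∎

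Taking $\delta=\varepsilon/n$ in each of $n$ sweeps adds at most $\varepsilon$ to the error in Theorem 4.1. The cost of a sweep still depends on the problem, through $\tau$ and through the products with $A$ and $(W\Psi)^\dagger$.

## 5. Examples of slow mixing

In this section, constants depend only on $(r,\beta)$.

**Theorem 5.1.** *Suppose $(r,\beta)$ lies outside the convex range. There are $L_0\ge 1$ and $c>0$ such that, for all sufficiently large $K$:*

(i) *if $r>0$ and $-1<\eta<0$, then $T(K,L_0)\ge cK^{|\eta|/(2|\eta|+6)}$;*

(ii) *if $r<1$ or $\eta<-1/2$, then $T(K,L_0)\ge e^{cK}$.*

*Both bounds remain true when only problems with $\Psi=I$ are allowed.*

These two cases cover the complement of (2.1). Together with Theorem 4.1, they give the threshold.

**Corollary 5.2.** *The worst-case mixing time $T(K,L)$ grows at most polylogarithmically in $K$ for every fixed $L$ if and only if $r\ge1$ and $r\beta\ge3/2$.*

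We first dispose of the case $r>0$ and $\eta\le-1$. Take $N=K=1$, $A=\Psi=1$, and $b=0$. Here $p(z)\to\infty$ as $z\to0$, so $q_z$ converges weakly to the point mass at zero. Given $\xi$, the next state is $\mathcal N(0,\xi/(1+\xi))$. By induction, for each fixed $n$, the law $P^n(x^{(0)},\cdot)$ converges to the point mass at zero as $x^{(0)}\to0$. Since $\pi$ has a density and finite variance, $T(1,L_0)=\infty$.

From now on, $p(0)<\infty$.

### 5.1. Reduction to the identity transform

Our examples use a transform with repeated rows. The following lemma removes this feature.

**Lemma 5.3.** *Let $A$ and $\Psi$ be injective and let the scale be at most $L$. Suppose $\|P^n(x^{(0)},\cdot)-\pi\|_{\rm TV}>1/4$. Then the same inequality holds, with start $\Psi x^{(0)}$, for some problem with transform $I_K$ and scale at most $L+1$.*

*Proof.* Consider the problem on $\mathbb R^K$ with transform $I_K$ and misfit

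$$\tfrac12\|A\Psi^\dagger z-b\|^2+\tfrac12\lambda^2\|(I-\Psi\Psi^\dagger)z\|^2 .$$

Write $z=\Psi x+y/\lambda$ with $y\perp\operatorname{range}\Psi$. The posterior of $(x,y)$ is proportional to

$$e^{-\|Ax-b\|^2/2-\|y\|^2/2}\prod_kp([\Psi x+y/\lambda]_k).$$

Let $\lambda\to\infty$. By dominated convergence, the posterior of $z$ converges weakly to the law of $\Psi x$ under $\pi$, and so do its second moments. The same argument gives weak convergence of the conditional Gaussian law for each fixed $\xi$.

For fixed $\xi$, the function $z\mapsto\prod_kq_{z_k}(\xi_k)$ is bounded and continuous. By Scheffé's lemma, weak convergence of the current state implies convergence in total variation of the next $\xi$. This implies weak convergence of the next state. By induction, the $n$-step laws converge weakly.

Total variation distance is lower semicontinuous under weak convergence, so any large enough $\lambda$ works. ∎

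### 5.2. Example 1: a front with bounded speed

We prove Theorem 5.1(i). When $\eta<0$, small coefficients receive polynomially large weights. In a chain of coupled coefficients, a disturbance can then advance only a bounded number of sites per sweep.

Let $N$ be large, and set

$$\kappa=-2\eta\in(0,2),\qquad\rho=N^{-6/\kappa},\qquad m=\lceil N\rho^{-2}\rceil,\qquad\omega=mN^3 .$$

Let $\Psi$ consist of $m$ stacked copies of $I_N$. Choose $A$ and $b$ so that

$$\|Ax-b\|^2=\omega\sum_{j=1}^N(x_j-x_{j-1})^2,\qquad x_0:=1 .$$

*The posterior.* Let $\gamma$ be the Gaussian law proportional to $e^{-\|Ax-b\|^2/2}$. Under $\gamma$, each $x_j$ has mean one and variance at most $1/(mN^2)$. In particular, $\gamma(\max_j|x_j-1|\le\frac12)\ge\frac12$.

The posterior is $\gamma$ reweighted by $\exp(-m\sum_jV(x_j))\le1$. The normalizing constant is at least $\frac12e^{-mNV(3/2)}$. Hence

$$\pi(|x_j-1|>u)\le4\exp\big(mNV(3/2)-mN^2u^2/2\big).$$

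For large $N$, the scale is thus at most $2$, and $\pi(x_N>\frac12)\to1$.

*The dynamics.* Put $s=\lceil3/\kappa\rceil+1$. We claim the following.

> If the current state has $|x_j|\le\rho$ for all $j>i$, then with probability at least $1-3Ne^{-cN}$ the next state has $|x_j|\le\rho$ for all $j>i+s$.

For $|z|\le\rho$,

$$\mathbb P_z(\xi\le\rho^2)\ge\frac{e^{-1}}{p(0)}\int_{\rho^2/2}^{\rho^2}g(\xi)\,d\xi\ge c\rho^{2-\kappa}.$$

Let $d_j$ be the sum of $\xi^{-1}$ over the $m$ rows attached to $x_j$. Since $m\rho^{2-\kappa}\ge N$, Chernoff's bound shows that for each $j>i$,

$$d_j\ge cm\rho^{-\kappa}=cmN^6$$

except with probability $e^{-cN}$.

The conditional mean $\mu$ of the next state solves

$$\omega(2\mu_j-\mu_{j-1}-\mu_{j+1})+d_j\mu_j=0,\qquad\mu_0=1,\quad\mu_{N+1}=\mu_N .$$

Backward elimination gives $\mu_j=a_j\mu_{j-1}$, where $a_{N+1}=1$ and

$$0<a_j=\frac\omega{\omega+d_j+\omega(1-a_{j+1})}\le\min\{1,\omega/d_j\}.$$

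Thus $a_j\le CN^{-3}\le N^{-2}$ for $j>i$. It follows that $0<\mu_j\le N^{-2s}\le\rho/2$ for $j>i+s$.

The conditional variance of $x_j$ is at most its variance under $\gamma$, hence at most $\rho^2/N$. So $|x_j-\mu_j|>\rho/2$ has probability at most $2e^{-N/8}$. A union bound proves the claim.

*Conclusion.* Start at zero and apply the claim repeatedly, beginning with $i=0$. For every $n<N/s$, we have $|x_N^{(n)}|\le\rho$ with probability at least $1-3N^2e^{-cN}$. The distance to $\pi$ therefore tends to one, uniformly over these $n$.

The transform has $mN\le2N^{2+12/\kappa}$ rows, and $\kappa/(2\kappa+12)=|\eta|/(2|\eta|+6)$. Lemma 5.3 completes the proof of (i). ∎

**Remark 5.4 (Log-concavity is not enough).** For $r=1$ and $\beta\ge1$, the function $p$ is a convolution of two log-concave densities; see (A.1). For $1\le\beta<3/2$, Example 1 therefore has a log-concave posterior. The case $\beta=1$ is the Laplace prior of the Bayesian lasso.

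### 5.3. Example 2: two competing coefficients

We prove the remaining part of Theorem 5.1(ii). First, there is $y>0$ with

$$V(2y)<2V(y). \tag{5.1}$$

Otherwise $V(2^j)\ge2^jV(1)$ and $V(2^{-j})\le2^{-j}V(1)$ for all integers $j\ge0$. We rule this out in each case.

- Suppose $r<1$. The first inequality and monotonicity of $V$ would give $p$ an exponential moment. But $p$ is proportional to the density of $\sqrt\xi\,G$, where $\xi$ follows the hyper-prior and $G$ is an independent standard normal variable. For every $a>0$, we have $\mathbb Ee^{a\sqrt\xi G}=\mathbb Ee^{a^2\xi/2}=\infty$.
- Suppose $r>0$ and $-1<\eta<-1/2$. For small $z>0$, we have $V(z)\ge1-p(z)/p(0)\ge c\,\mathbb P_0(\xi\le z^2)\ge cz^{2\eta+2}$. Since $2\eta+2<1$, this contradicts the second inequality.

On $\mathbb R^2$, define

$$U(x)=\frac\omega2(x_1+x_2-2y)^2+\frac1{2\omega}(x_1-x_2)^2+V(x_1)+V(x_2).$$

As $\omega\to\infty$, we have $U(2y,0)\to V(2y)$, while the infimum of $U$ over $\{|x_1|=|x_2|\}$ tends to $2V(y)$. By (5.1), we can fix $\omega$ and $\delta>0$ so that $\{U\le\min U+\delta\}$ does not meet $\{|x_1|=|x_2|\}$. This sublevel set splits into compact sets $G_+$ and $G_-$ according to the sign of $|x_1|-|x_2|$. Swapping the coordinates exchanges them.

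Let $\Psi$ consist of $m$ copies of $I_2$, and choose an invertible $A$ and data $b$ so that $\pi\propto e^{-mU}$. The normalizing integral is at least $ce^{-m(\min U+\delta/2)}$. The integral of $(1+\|x\|^2)e^{-mU}$ outside $G_+\cup G_-$ is at most $Ce^{-m(\min U+\delta)}$. Hence the scale is bounded in $m$, and

$$\tfrac12-Ce^{-cm}\le\pi(G_\pm)\le\tfrac12 .$$

Count the variances exceeding one among the rows attached to each coordinate. Let $E$ be the event that the count for $x_1$ is larger than the count for $x_2$. The probability $\mathbb P_z(\xi>1)$ is continuous and strictly increasing in $|z|$. By compactness and Hoeffding's inequality,

$$\mathbb P(E^c\mid x)\le e^{-cm}\ \text{ on }G_+,\qquad\mathbb P(E\mid x)\le e^{-cm}\ \text{ on }G_- .$$

In a stationary sweep $x\to\xi\to x^+$, both $(x,\xi)$ and $(x^+,\xi)$ follow the joint posterior. Splitting according to $E$ gives $\mathbb P(x\in G_+,\,x^+\notin G_+)\le Ce^{-cm}$. A union bound over $n$ sweeps yields

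$$\int_{G_+}P^n(x,G_+^c)\,\pi(dx)\le Cne^{-cm}.$$

Take $n=\lfloor e^{cm/2}\rfloor$ with $m$ large. Then some $x\in G_+$ has $P^n(x,G_+)\ge0.9$, so its distance to $\pi$ is at least $0.4$. The transform has $2m$ rows, and Lemma 5.3 completes the proof. ∎

## 6. Conclusion and outlook

For GSBL posteriors with fixed hyper-prior parameters and known Gaussian noise, convexity of the IAS objective is necessary and sufficient for polylogarithmic cold-start mixing, uniformly over problems of bounded scale. In the convex range, an approximate posterior sample costs $L^{2/(r+1)}$ priorconditioned least squares solves, up to logarithmic factors.

The lower bounds are worst-case statements. They cover the nonconvex parameters used in the experiments of [1], but they do not show slow mixing on those particular test problems.

We have not determined the optimal power of $L$ for $r>1$, the optimal logarithmic factors, or the exact growth of $T(K,L)$ for $r\ge1$ and $1\le r\beta<3/2$. It also remains open whether $\vartheta$ can be learned along the chain, as [1] does for MAP estimation, without losing polylogarithmic mixing.

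## Appendix A. Proof of Lemma 4.2

*Part (a).* For $|z|\ge1$, the variable $u=\xi/|z|^\alpha$ has density proportional to

$$u^\eta\exp\Big(-|z|^{r\alpha}\Big(\frac1{2u}+u^r\Big)\Big),$$

because $2-\alpha=r\alpha$. The moments $\mathbb Eu$ and $\mathbb Eu^{-1}$ are continuous in $z$. By Laplace's method they have finite limits as $|z|\to\infty$, so they are bounded. Stochastic monotonicity reduces uniformity in $\eta$ to the two values $0$ and $\bar\eta$. Therefore

$$\mathbb E_z\xi\le C\langle z\rangle^\alpha,\qquad w(z)\le C\langle z\rangle^{-\alpha}\qquad(|z|\ge1).$$

For $|z|\le1$, use $\mathbb E_z\xi\le\mathbb E_1\xi$. Finally, $g\le1$ on $(0,1]$ and $\int_1^\infty g\ge c$. Hence $\mathbb P_z(\xi<\rho)\le\mathbb P_0(\xi<\rho)\le C\rho$. Choose $\rho_0\le1/2$ with $C\rho_0\le1/2$.

*Part (b).* For $|z|\ge1$, use $w_\rho\le w$. For $|z|\le1$, monotone likelihood ratios give

$$w_\rho(z)\le w_\rho(0)\le C\int_\rho^\infty\xi^{\eta-1}e^{-\xi^r}d\xi\le C\log(1/\rho).$$

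We have $p(z)\ge ce^{-z^2/2}$. Since $\rho\le1/2$, it follows for $z\ne0$ that

$$0\le|z|(w(z)-w_\rho(z))\le|z|\,\mathbb E_z[\xi^{-1}\mathbf 1_{\xi<\rho}]\le C\int_0^\rho\frac{|z|}\xi e^{-z^2/(4\xi)}d\xi\le C\sqrt\rho .$$

The last step uses $|z|e^{-z^2/(4\xi)}\le\sqrt\xi$. Letting $z\to0$ and then $\rho\to0$ shows that $V'(z)\to0$. Thus $V$ is continuously differentiable with $V'(0)=0$, and (b) holds at zero too.

*Part (c) for $r>1$.* Let $z\ne0$ and put $a(\xi)=r(r-1)\xi^r$. Since $\eta\ge0$, the potential $-\log q_z$ has second derivative at least $z^2/\xi^3+a(\xi)/\xi^2$. Applying (F2) to $\xi^{-1}$ in (2.2) gives

$$V''(z)\ge\mathbb E_z\Big[\frac1\xi-\frac{z^2}{\xi z^2+a(\xi)\xi^2}\Big]=\mathbb E_z\Big[\frac1{\xi+z^2/a(\xi)}\Big].$$

The estimates in the proof of (a) and Markov's inequality show that $c\langle z\rangle^\alpha\le\xi\le C\langle z\rangle^\alpha$ with probability at least $1/2$. On this event, the last denominator is at most $C\langle z\rangle^\alpha$. Hence $V''(z)\ge c\langle z\rangle^{-\alpha}$. Every $u$ between $y$ and $z$ satisfies $\langle u\rangle\le\langle y\rangle\langle z\rangle$, so integration gives (c).

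*Part (c) for $r=1$.* The density proportional to $p$ has characteristic function $(1+s^2/2)^{-\beta}$. It is therefore the density of $(\Gamma_1-\Gamma_2)/\sqrt2$, where $\Gamma_1$ and $\Gamma_2$ are independent gamma variables with shape $\beta$ and rate one. For $v=\sqrt2z>0$,

$$p(z)\propto e^{-v}\int_0^\infty e^{-\phi(v,u)}du,\qquad\phi(v,u)=2u-(\beta-1)\log\big(u(v+u)\big). \tag{A.1}$$

Take expectations under the density proportional to $e^{-\phi(v,\cdot)}$. By (F2),

$$\tfrac12V''(z)=\mathbb E\phi_{vv}-\operatorname{Var}\phi_v\ge\mathbb E\Big[\phi_{vv}-\frac{\phi_{vu}^2}{\phi_{uu}}\Big]=\mathbb E\Big[\frac{\beta-1}{u^2+(v+u)^2}\Big].$$

The density of $u$ is proportional to $u^{2\beta-2}e^{-2u}$ times the decreasing function $(1+v/u)^{\beta-1}$. Hence $\mathbb Eu\le\beta$, and $u\le2\beta$ with probability at least $1/2$. As $\beta\ge3/2$, we obtain $V''(z)\ge c\langle z\rangle^{-2}$.

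Finally,

$$\Big|\int_z^y\langle u\rangle^{-2}du\Big|\ge\frac{|y-z|}{\langle y\rangle\langle z\rangle}.$$

This is an equality when $y$ and $z$ have the same sign. Otherwise the left-hand side equals $|y|/\langle y\rangle+|z|/\langle z\rangle$, which is at least the right-hand side. This proves (c). ∎

## Appendix B. Proof of Proposition 3.1

Take $\Psi=I_2$, $A=(1,1)$, and $b=2y$ with $y$ large. Put $s=x_1+x_2$ and $d=x_1-x_2$, so that $|x_1|+|x_2|=\max\{|s|,|d|\}$. By (A.1), $p(z)$ is bounded above and below by constant multiples of $\langle z\rangle^{\beta-1}e^{-\sqrt2|z|}$.

Let $f(x)=e^{-(s-2y)^2/2}p(x_1)p(x_2)$. Integrating first in $d$ gives, for $j\in\{0,2\}$,

$$\int\|x\|^jf\,dx\le C\int e^{-(s-2y)^2/2}\langle s\rangle^{2\beta-1+j}e^{-\sqrt2|s|}ds\le Cy^{2\beta-1+j}e^{-2\sqrt2y}.$$

On $G=\{|s-2y|\le1,\ y\le d\le3y/2\}$, both coordinates are positive and of order $y$. Hence $\int_Gf\ge cy^{2\beta-1}e^{-2\sqrt2y}$. It follows that $\pi(G)\ge c$ and that the scale is at most $Cy$.

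In a stationary sweep, the old and new states are independent and identically distributed given $\xi$. Their conditional covariance is at most $\operatorname{diag}(\xi)$. By Lemma 4.2(a),

$$\mathbb E(d^{(1)}-d^{(0)})^2\le2\,\mathbb E(\xi_1+\xi_2)\le Cy.$$

The operator $P$ is a conditional expectation composed with its adjoint, so it is self-adjoint with spectrum in $[0,1]$. Since $1-\lambda^n\le n(1-\lambda)$ on that interval, $\mathbb E(d^{(n)}-d^{(0)})^2\le Cny$. Markov's inequality gives

$$\mathbb P(x^{(0)}\in G,\ d^{(n)}\le0)\le Cn/y.$$

For $n=\lfloor c'y\rfloor$ with $c'$ small, this is at most $\pi(G)/8$. Some start in $G$ therefore has $\mathbb P(d^{(n)}>0)\ge7/8$, whereas $\pi(d>0)=1/2$ by symmetry. Taking $y$ to be a small constant multiple of $L$ proves the proposition. ∎

## References

[1] J. Lindbloom, M. Pasha, J. Glaubitz, and Y. Marzouk, *Priorconditioned sparsity-promoting projection methods for deterministic and Bayesian linear inverse problems*, arXiv:2505.01827, 2025.

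[2] D. Calvetti, M. Pragliola, E. Somersalo, and A. Strang, *Sparse reconstructions from few noisy data: analysis of hierarchical Bayesian models with generalized gamma hyperpriors*, Inverse Problems, 36 (2020), 025010.

[3] D. Calvetti and E. Somersalo, *Computationally efficient sampling methods for sparsity promoting hierarchical Bayesian models*, arXiv:2303.16988, 2023.

[4] T. Park and G. Casella, *The Bayesian lasso*, J. Amer. Statist. Assoc., 103 (2008), pp. 681–686.

[5] A. Nishimura and M. A. Suchard, *Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in "large n, large p" Bayesian sparse regression*, J. Amer. Statist. Assoc., 118 (2023), pp. 2468–2481.

[6] S. Pal and K. Khare, *Geometric ergodicity for Bayesian shrinkage models*, Electron. J. Stat., 8 (2014), pp. 604–645.

[7] E. Awadelkarim, D. Bolin, X. Jin, A. B. Simas, and J. Wallin, *Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures*, arXiv:2602.07944, 2026.

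[8] H. Lee and K. Zhang, *Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression*, arXiv:2412.07999, 2024.

[9] J. Cui and Q. Qin, *Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods*, arXiv:2512.20041, 2025.

[10] F. Ascolani, H. Lavenant, and G. Zanella, *Entropy contraction of the Gibbs sampler under log-concavity*, arXiv:2410.00858, 2024.

[11] F. Ascolani and G. Zanella, *Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression*, arXiv:2505.14343, 2025.

[12] S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos, and A. M. Stuart, *Analysis of the Gibbs sampler for hierarchical inverse problems*, arXiv:1311.1138, 2013.

[13] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math., 128 (1997), pp. 153–179.

[14] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

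[15] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[16] S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal., 10 (2000), pp. 1028–1052.

[17] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[18] D. A. Spielman and J. Woo, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816, 2009.
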